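# Project, Regress, Whiten or: Invariance and Domain Adjustment Are Essentially the Only Ways to Adapt Without Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining the last layer of a network on target labels repairs much of the damage done by distribution shift. Two standard ideas seek the same effect without labels: discard the features which vary, or whiten each domain separately. We ask whether there is a third. We consider an arbitrary family of linear feature shifts, closed under scaling, and require guarantees for every latent covariance. One angle determines the limiting minimax risk of any such family within a factor of four, and covariance matching attains this up to $\tilde O(d/n)$ with no dependence on conditioning. Our main result classifies the families which can produce every change of covariance and still allow consistent adaptation. Each consists of a nuisance part, which must be projected out, and a block-triangular part with positive definite diagonal blocks. Exceptions occur only in blocks of size two. The theorem assumes no symmetry, convexity or continuity. Outside the exceptional case, the correct adjustment has $O(d^2)$ parameters, and it can be learned from polynomially many training domains without knowing the family.

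## 1 Introduction

Rosenfeld, Ravikumar and Risteski (2022) observed that features learned by ERM often support an excellent linear predictor on a new domain, provided that it is fit with labels from that domain. They proposed to find this predictor without the labels. They model the frozen features of domain $e$ as $x=A_e\epsilon$, where the latents $\epsilon$ have the same relation to the label in all domains. Their method, Domain-Adjusted Regression (DARE), estimates $A_e$ by a square root of the feature covariance and inverts it. The older alternative, invariant prediction (Peters et al., 2016; Arjovsky et al., 2019), keeps only a projection of the features which needs no correction.

A covariance determines $A_e$ only up to a rotation, and the wrong rotation can reverse the prediction. Some assumption has to remove this ambiguity. Rosenfeld et al. fix the right singular vectors of $A_e$ and leave weaker assumptions to future work. Other analyses assume positive definite or triangular maps. These are sufficient conditions, found one at a time. They do not say which assumptions could work, or whether a very different method has been overlooked.

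We answer this question for guarantees which must hold across latent distributions. We first attach an angle, the *twist*, to a family of shifts and a regression vector. If the twist is positive, no amount of unlabeled data replaces target labels. If it is zero, matching covariances does so with $\tilde O(d)$ unlabeled samples.

Our main theorem concerns *universal* families, which can carry any positive definite covariance to any other. These are the assumptions under which covariance matching is defined on every nondegenerate input. **Every universal family which allows adaptation is handled by the same three steps: project out a nuisance subspace, regress each remaining block of features on the earlier blocks, and whiten the residual.** The whitening is the symmetric one in every block whose size is not two. Invariant prediction and DARE are the two extreme cases. In particular, if $d\ge3$ and the shifts have no common block-triangular structure, DARE in a suitable basis is the only possibility.

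A priori, an adjustment rule is an arbitrary function of a covariance matrix. The classification reduces it to $O(d^2)$ parameters. **Barring the planar exception, a learner need not know which assumption holds, because polynomially many labeled domains reveal the correct rule.**

## 2 The Project–Regress–Whiten Predictor

Fix block sizes $d_1,\dots,d_s$ with sum $k\le d$. Every positive definite $k\times k$ matrix $S$ factors uniquely as $S=L(S)L(S)^T$, where $L(S)$ is block lower triangular with symmetric positive definite diagonal blocks. Applying $L(S)^{-1}$ to a vector with covariance $S$ regresses each block on the earlier ones and symmetrically whitens the residual.

A *Project–Regress–Whiten* (PRW) predictor is specified by the block sizes, a matrix $W\in\mathbb R^{k\times d}$ of rank $k$, and a vector $\gamma\in\mathbb R^k$. On a domain with feature covariance $\Sigma_e\succ0$ it predicts

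$$x\mapsto \gamma^T L(W\Sigma_eW^T)^{-1}Wx. \tag{1}$$

With $k=1$ this is a fixed linear score, rescaled in each domain, which is invariant prediction up to scale. With one block and $W=I$ it is the just-in-time version of DARE. With $d$ blocks of size one it is Cholesky whitening. Each ingredient is familiar. Our contribution is the converse, that the list is essentially complete.

## 3 A Model with an Arbitrary Family of Shifts

We use the regression model of Rosenfeld et al. (2022), but we neither restrict the singular vectors of the shift nor normalize the latent covariance:

$$\epsilon=U(z+b),\qquad y=\beta^T\epsilon+\eta,\qquad x=A\epsilon,\qquad A\in\mathcal A. \tag{2}$$

The vector $\beta\ne0$ and the latent covariance $\Sigma=UU^T$ are shared by all domains. Here $U\in\mathbb R^{d\times r}$ has rank $r\le d$, and we normalize the signal by $\|U^T\beta\|\le1$. The noise $\eta$ is independent and centered.

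The shift $A$, the mean $b$ and the law of $z$ are domain-specific. We require $\mathbb Ez=0$, $\mathbb Ezz^T=I$ and $\mathbb Ee^{t^Tz}\le e^{\|t\|^2}$ for all $t$. The family $\mathcal A$ is any nonempty *cone* of invertible $d\times d$ matrices, meaning that it is closed under multiplication by positive scalars. Thus the overall scale of the features is unknown.

Until Section 4.3 the learner knows $\mathcal A$, $\beta$ and $\Sigma$. For example, the latents may be the features of a labeled reference domain to which it has population access. It sees $n$ unlabeled target samples and outputs any predictor $f$. The excess risk

$$\mathcal R(f)=\mathbb E\,(f(x)-\beta^T\epsilon)^2$$

is the gap to a last layer retrained with unlimited target labels.

Let $\mathcal R_n(\mathcal A,\beta)$ be the infimum of all $t$ such that some learner has $\mathcal R(f)\le t$ with probability at least $3/4$ on every instance of (2) with $b=0$. We call $(\mathcal A,\beta)$ *adaptable* if $\mathcal R_n\to0$.

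**Example 3.1.** Write $\beta=(\beta_1,\beta_2)$ and consider positive multiples of $\operatorname{diag}(I,A_2)$. If $A_2$ is an arbitrary invertible matrix, the pair is adaptable exactly when $\beta_2=0$, and the solution is to project. If $A_2$ is positive definite, it is adaptable for every $\beta$, and the solution is to realign. Both statements follow from Theorem 4.2.

## 4 Theoretical Analysis

**A remark on the hypotheses.** Adaptability is a property of the shift mechanism, so it must hold for every $\Sigma$. This is what gives the question content. If $\Sigma=I$ is fixed in advance, any rule for choosing a square root is consistent for its own range. Like Rosenfeld et al., we allow singular covariances, and our necessity results use them. For one particular latent law, more shifts may be identifiable (Gulrajani and Hashimoto, 2022).

### 4.1 The Minimax Risk of an Arbitrary Family

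**Definition 4.1.** An eigenvalue of $M$ is *visible to $\beta$* if $\beta^T$ does not vanish on its generalized eigenspace in $\mathbb C^d$. Write $\operatorname{spec}_\beta(M)$ for the set of these eigenvalues. The *twist* of $(\mathcal A,\beta)$ is

$$\theta=\sup\{|\arg\lambda| : \lambda\in\operatorname{spec}_\beta(A^{-1}A'),\ A,A'\in\mathcal A\}\in[0,\pi].$$

Visible eigenvalues are the observable modes of control theory. Throughout, $C$ and $c$ denote positive absolute constants.

Given the target sample covariance $\hat\Sigma$ and a tolerance $\tau$, *covariance matching* picks any $\hat A\in\mathcal A$ with

$$(1-\tau)\hat A\Sigma\hat A^T\preceq\hat\Sigma\preceq(1+\tau)\hat A\Sigma\hat A^T \tag{3}$$

and predicts $\beta^T\hat A^{-1}x$.

**Theorem 4.2 (Twist determines the minimax risk).** *For every cone $\mathcal A$ and every $\beta\neq0$:*

1. *$\mathcal R_n(\mathcal A,\beta)\ge\sin^2(\theta/2)$ for all $n$, even if $z$ is known to be Gaussian.*
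2. *If $n\ge C(d+\log(1/\delta))$, then with probability at least $1-\delta$, covariance matching with a suitable $\tau=\tau(d,n,\delta)$ satisfies*

$$\mathcal R(f)\le(1+\|b\|^2)\left(2\sin\frac\theta2+C\log(2d)\sqrt{\frac{d+\log(1/\delta)}n}\right)^2.$$

*In particular, $(\mathcal A,\beta)$ is adaptable if and only if $\theta=0$.*

*Proof sketch.* After rescaling, a visible eigenvalue of argument $\varphi$ gives two nearly indistinguishable domains whose Bayes predictors differ by an angle $\varphi$. Conversely, (3) makes $\hat A^{-1}A$ nearly an isometry on the latent support. A near-isometry whose eigenvalues have small arguments is close to the identity. ∎

For comparison, the target-sample term in the just-in-time bound of Rosenfeld et al. (2022) is of order $d^2\lambda_{\max}/(n\lambda_{\min}^3)$, where the eigenvalues are those of the target covariance. At zero twist ours is of order $d\log^2(2d)/n$, for every family. Their bound also accounts for finitely many source samples, which we do not treat.

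### 4.2 The Classification of Adaptable Families

**Definition 4.3.** A family $\mathcal A$ is *universal* if for all $\Sigma,\Sigma'\succ0$ some $A\in\mathcal A$ satisfies $A\Sigma A^T=\Sigma'$. It is *positive* if all eigenvalues of $A^{-1}A'$ lie in $(0,\infty)$ for all $A,A'\in\mathcal A$.

The cone $\mathrm{PD}_m$ of symmetric positive definite $m\times m$ matrices is universal and positive. Our main result is that, outside dimension two, it is the only building block.

**Theorem 4.4 (Classification).** *Let $\mathcal A$ be a universal cone and $\beta\ne0$. Then $(\mathcal A,\beta)$ is adaptable if and only if there are a basis of the latent space, a basis of the feature space, and block sizes $d_1+\dots+d_s=k\le d$ such that every $A\in\mathcal A$ has the form*

$$A=\begin{bmatrix}L&0\\ *&*\end{bmatrix},\qquad L=\begin{bmatrix}L_1&&0\\&\ddots&\\ *&&L_s\end{bmatrix},\qquad L_i\in\mathcal A_i,\qquad\text{and}\qquad\beta=\begin{bmatrix}\gamma\\0\end{bmatrix}. \tag{4}$$

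*Here each $\mathcal A_i$ is $\mathrm{PD}_{d_i}$, except that it may be any positive universal cone when $d_i=2$. Every such $L$ occurs, and the form can be chosen so that the last block of $\gamma\in\mathbb R^k$ is nonzero.*

*Proof sketch.* Suppose first that $d\ge3$ and the family has no common block-triangular form. Degenerate covariances produce rank-one limits of the shifts and of their inverses. Zero twist imposes a sign relation between these limits, and the fundamental theorem of projective geometry makes that relation linear. After a change of basis, the closure of $\mathcal A$ is then stable under invertible compressions to planes. Turning a plane over slowly, through a third dimension, reverses the antisymmetric part of a compression. This creates twist unless that part is zero. A separate argument assembles the blocks. ∎

We call a block *exceptional* if it is not $\mathrm{PD}_{d_i}$.

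**Remark 4.5 (The planar exception is real).** Let $J$ be the rotation by $\pi/2$, fix $\kappa\ne0$, and consider the cone $\{H+\kappa\sqrt{\det H}\,J: H\in\mathrm{PD}_2\}$. If $\det H=\det H'=1$, the corresponding quotient has determinant one and trace $(\operatorname{tr}H^{-1}H'+2\kappa^2)/(1+\kappa^2)\ge2$. So the cone is positive. It is invariant under $A\mapsto PAP^T$ for $\det P>0$ and contains matrices of every condition number, so it is universal. It spans $\mathbb R^{2\times2}$, so it is neither symmetric nor triangular in any bases.

**Corollary 4.6.** *Let $(\mathcal A,\beta)$ be as in (4), with the last block of $\gamma$ nonzero.*

1. *If no block is exceptional, then for each $\Sigma\succ0$ a single PRW predictor is Bayes-optimal for every $A\in\mathcal A$.*
2. *Whether or not there are exceptional blocks, for $k\ge C$ and $n\ge Ck$,*

$$c\,\frac kn\le\mathcal R_n(\mathcal A,\beta)\le C\,\frac{k\log^2(2k)}n.$$

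Thus the cost in unlabeled samples is set by the number of features which cannot be projected out.

**Remark 4.7 (Nonlinear shifts).** Rosenfeld et al. also consider general maps $x=T_e(\epsilon)$. Suppose a family of $C^1$ diffeomorphisms of $\mathbb R^d$ contains, as linear maps, all positive multiples of its members' Jacobians, and that these form a universal cone. If the family is adaptable, so is this subfamily, and all Jacobians have the form (4) in the same bases. The first $k$ outputs of each map therefore ignore the nuisance latents and are block triangular. Each non-exceptional block is the gradient of a convex function of its own variables. Conditional optimal transport maps are thus forced, although no transport cost was specified.

### 4.3 The Environment Complexity of Learning the Adjustment

Now suppose that $\mathcal A$, $\beta$ and $\Sigma\succ0$ are all unknown. The learner sees $E$ labeled domains whose shifts are drawn independently from a distribution on $\mathcal A$. With population access, each reveals its covariance $\Sigma_e=A_e\Sigma A_e^T$ and its regression vector $w_e=A_e^{-T}\beta$. The learner returns any PRW predictor whose weight vector at $\Sigma_e$ is $w_e$ for every $e$. On a new domain it evaluates (1) at that domain's covariance.

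**Theorem 4.8 (Environment complexity).** *Let $\mathcal A$ be a universal cone, with $(\mathcal A,\beta)$ adaptable and without exceptional blocks.*

1. *If the law of $\Sigma_e$ has a density and $E\ge d^2+d+1$, then almost surely the learned predictor is Bayes-optimal for every $A\in\mathcal A$.*
2. *For any law and $E\geq2$, with probability at least $1-\delta$ the learned predictor is Bayes-optimal on all but an $O\big((d^{C}\log E+\log(1/\delta))/E\big)$ fraction of new domains.*

*Proof sketch.* By Corollary 4.6 the true rule lies in a semialgebraic class with at most $d^2+d$ parameters. The first item is a dimension count, and the second is a VC bound. ∎

The first item covers shifts arbitrarily far from those seen in training. We do not claim that these counts are optimal, or that a consistent PRW predictor can be found efficiently.

## 5 Related Work

Aligning second moments is a standard adaptation method (Sun et al., 2016), and it remains in use at test time (Khazem and Serouis, 2026). Kessy et al. (2018) compare whitening transformations through optimality criteria. Flamary et al. (2019) prove adaptation bounds for positive definite shifts, with covariance eigenvalues bounded above and below. These works and Rosenfeld et al. (2022) study chosen adjustments, whereas we determine which adjustments can be correct. Dwork et al. (2025) characterize the number of domains needed to learn one predictor from a given class. In Theorem 4.8 the predictor changes with the domain, and the class is derived from adaptability.

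Gulrajani and Hashimoto (2022) identify linear domain maps through conditions on the distribution, such as its third moments. This complements our conditions on the shifts. Xi and Bloem-Reddy (2023) describe indeterminacy through measure-preserving quotients of generators, the principle behind our lower bound. They show that triangular maps and certain optimal transport maps are identifiable. De Lara and Ganassali (2025) compare these constructions. Theorem 4.4 is a converse to such sufficiency results.

The closest algebraic result is due to de Seguins Pazzis (2025). Over the reals, he shows that a *linear space* of matrices with real spectra, of the largest possible dimension, is conjugate to a block-triangular space with symmetric diagonal blocks. Our families need not be linear, or even measurable, and only visible eigenvalues are constrained. The nuisance block and the planar exception have no counterpart in that theorem, and our proof does not use it. Passing to a boundary map and applying projective geometry is a strategy familiar from Mostow (1973). Positive planar families correspond to achronal sets in anti-de Sitter space, studied by Mess (2007).

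## A Proofs of Main Results

### A.1 Notation

Norms are Euclidean or spectral. We write $a\parallel b$ if two nonzero vectors span the same line. A change of bases replaces $A$ by $PAR$ and $\beta$ by $R^T\beta$. It preserves twist, universality and positivity.

The set $\operatorname{spec}_\beta(M)$ consists of the roots of the monic polynomial $p$ of least degree with $p(M^T)\beta=0$. It is nonempty, and it has the following properties.

- **(V1)** If $MU=UN$ and $U^T\beta\ne0$, then $\operatorname{spec}_{U^T\beta}(N)\subseteq\operatorname{spec}_\beta(M)$. Indeed, $p(N^T)U^T\beta=U^Tp(M^T)\beta=0$.
- **(V2)** If $M_j\to M$, every point of $\operatorname{spec}_\beta(M)$ is a limit of points of $\operatorname{spec}_\beta(M_j)$. Indeed, the spectral projection $\Pi$ for a small disc around the point varies continuously, so $\beta^T\Pi\ne0$ persists.
- **(V3)** If $O$ is orthogonal and $\operatorname{spec}_\gamma(O)\subset[0,\infty)$, then $O^T\gamma=\gamma$, because $O$ is diagonalizable with unimodular eigenvalues.
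- **(V4)** If $M$ is block lower triangular with leading block $M_1$ and $\beta=(\beta_1,0)$, then $\operatorname{spec}_\beta(M)=\operatorname{spec}_{\beta_1}(M_1)$.

On a positive family the map $A\mapsto AA^T$ is injective, since an orthogonal matrix with positive spectrum is the identity.

### A.2 Proof of Theorem 4.2

**Lower bound.** Fix $0<a<\sin(\theta/2)$. Choose $M=A^{-1}A'$ with a visible eigenvalue $\lambda$ such that $\varphi=|\arg\lambda|$ has $\sin(\varphi/2)>a$. Rescale $A'$ so that $|\lambda|=1$.

Among generalized eigenvectors for $\lambda$ not annihilated by $\beta^T$, take $v_m$ of least height $m$, scaled so that $|\beta^Tv_m|=1$. If $\lambda=-1$, take it real. Put $v_j=(M-\lambda I)^{m-j}v_m$, so that $\beta^Tv_j=0$ for $j<m$.

Let the columns of $U_t$ be the real and imaginary parts of $t^{m-j}v_j$ for $1\le j\le m$, omitting imaginary parts if $\lambda=-1$. These columns are independent. We have $MU_t=U_tN_t$, where as $t\to\infty$ the matrix $N_t$ tends to a direct sum of rotations by $\pm\varphi$, or to $-I$. The vector $\gamma=U_t^T\beta$ has unit norm and does not depend on $t$.

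Consider the two instances with $U=U_t$, $z\sim\mathcal N(0,I)$, $b=0$, and shifts $A$ and $A'$. In both we can write $x=AU_t\zeta$. In the first, $\zeta$ has density $p=\mathcal N(0,I)$ and the Bayes predictor is $\gamma^T\zeta$. In the second, $\zeta$ has density $p'=\mathcal N(0,N_tN_t^T)$ and the Bayes predictor is $\gamma^TN_t^{-1}\zeta$. By the triangle inequality, the two risks of any predictor satisfy

$$\sqrt{\mathcal R(f)}+\sqrt{\mathcal R'(f)}\ge\left(\int\big(\gamma^T(I-N_t^{-1})\zeta\big)^2\min(p,p')\,d\zeta\right)^{1/2}\xrightarrow[t\to\infty]{}2\sin\frac\varphi2.$$

For large $t$, no predictor has risk at most $a^2$ on both instances, and the laws of the $n$ samples are within total variation $1/3$. So on one instance the learner's risk exceeds $a^2$ with probability at least $1/3$.

**Upper bound.** Let $\hat S$ be the sample covariance of $z$, so that $\hat\Sigma=AU\hat SU^TA^T$. Sub-Gaussian concentration of the sample mean and second moment (Vershynin, 2018, Chapter 4) gives, with probability at least $1-\delta$,

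$$\|\hat S-I\|\le\tau:=C\sqrt{(d+\log(1/\delta))/n},$$

and $\tau\le1/6$ by the assumption on $n$. On this event $A$ satisfies (3).

Any solution $\hat A$ of (3) has $\operatorname{range}(\hat AU)=\operatorname{range}(AU)$. Hence $\hat A^{-1}AU=UN$ for some $N\in\mathbb R^{r\times r}$. Now (3) reads $\|N\hat SN^T-I\|\le\tau$, which gives $\|NN^T-I\|\le3\tau$.

Put $\gamma=U^T\beta$ and $v=N^T\gamma-\gamma$. The prediction error is $v^T(z+b)$, so $\mathcal R(f)\le(1+\|b\|^2)\|v\|^2$. If $\gamma=0$ we are done. Otherwise (V1) shows that the arguments in $\operatorname{spec}_\gamma(N)$ are at most $\theta$ in absolute value. Lemma B.1 then gives $\|v\|\le2\sin(\theta/2)+12\tau\log_2(2d)$.

If a measurable choice of $\hat A$ is required, make it in the closure of $\mathcal A$ among invertible matrices. By (V2) this has the same twist. ∎

### A.3 Proof of Theorem 4.4

If (4) holds, the diagonal blocks of $L^{-1}L'$ have positive spectra. So $\theta=0$ by (V4), and Theorem 4.2 gives adaptability.

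For the converse, let $\mathcal A$ be a universal cone with $\theta=0$. Let $\bar{\mathcal A}$ and $\mathcal B$ be the closures in $\mathbb R^{d\times d}$ of $\mathcal A$ and of $\{A^{-1}:A\in\mathcal A\}$. We use two facts.

- **(F1)** $\operatorname{spec}_\beta(BA)\subset[0,\infty)$ for all $B\in\mathcal B$ and $A\in\bar{\mathcal A}$. This follows from (V2).
- **(F2)** Every $S\succeq0$ equals $AA^T$ for some $A\in\bar{\mathcal A}$, and equals $BB^T$ for some $B\in\mathcal B$. To see this, apply universality to $(I,S+tI)$ and to $(S+tI,I)$, and take convergent subsequences as $t\downarrow0$.

Call a subspace $K$ *reducing* if $AK$ is the same for all $A\in\mathcal A$. Call $\mathcal A$ *irreducible* if only $0$ and $\mathbb R^d$ are reducing.

**Proposition A.1.** *An irreducible universal cone with zero twist for some $\beta\ne0$ is positive. If $d\ne2$, then $P^T\mathcal A=\mathrm{PD}_d$ for some invertible $P$.*

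*Proof.* The case $d=1$ is immediate.

Let $d=2$. Every quotient $A^{-1}A'$ has a positive eigenvalue, so $\mathcal A$ is positive if all its determinants have the same sign. If $\det(A^{-1}A')<0$, the negative eigenvalue is invisible. Its eigenspace is then $\beta^\perp$, so $A\beta^\perp=A'\beta^\perp$. If both signs occurred, these equalities would link all members of $\mathcal A$ and make $\beta^\perp$ reducing.

From now on let $d\ge3$.

*Step 1: a common inner product.* By (F2), for each $w\ne0$ there is a unit vector $g(w)$ with $w\,g(w)^T\in\bar{\mathcal A}$. Likewise, for $u\notin\beta^\perp$ there is a unit vector $f(u)$ with $u\,f(u)^T\in\mathcal B$. For $A\in\bar{\mathcal A}$, the vector $u$ is an eigenvector of $u\,f(u)^TA$, and its eigenvalue is visible. So (F1) gives

$$f(u)^TAu\ge0\qquad\text{for all }A\in\bar{\mathcal A}. \tag{5}$$

For nonzero $u\in\beta^\perp$, let $f(u)$ be a limit point of $f(u_j)$ along a sequence $u_j\to u$ outside $\beta^\perp$. Then (5) holds for all $u\ne0$. Taking $A=w\,g(w)^T$ gives $(g(w)^Tu)(w^Tf(u))\ge0$.

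By Lemma B.2, $f(u)=Pu/\|Pu\|$ for an invertible $P$. Replace $\mathcal A$ by $P^T\mathcal A$. By (5), every member is now *accretive*, meaning that $u^TAu\ge0$ for all $u$. Inverses and limits of accretive matrices are accretive, so the same holds throughout $\bar{\mathcal A}$ and $\mathcal B$.

*Step 2: compression to planes.* For $Q\in\mathbb R^{d\times2}$ with orthonormal columns, write $A_Q=Q^TAQ$. We claim that whenever $A,A'\in\bar{\mathcal A}$ and $A_Q$ is invertible,

$$A_Q^{-1}A'_Q\text{ has an eigenvalue in }[0,\infty), \tag{6}$$

$$QA_QQ^T\in\bar{\mathcal A}. \tag{7}$$

We use two elementary properties of accretive matrices. An invertible one has positive determinant, since it has no negative eigenvalue. Also, an accretive $X$ has $\ker X=\ker X^T$, since $v^TXv=0$ implies $(X+X^T)v=0$. Consequently, if $XX^T=QS_0Q^T$ with $S_0\succ0$, then $X=QX_0Q^T$ with $X_0$ accretive and $X_0X_0^T=S_0$.

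Suppose first that $Q^T\beta\ne0$. By (F2) there is $B=QB_0Q^T\in\mathcal B$ with $B_0B_0^T=A_Q^{-1}A_Q^{-T}$. Since $BA'Q=QB_0A'_Q$, (F1) and (V1) show that $B_0A'_Q$ has a nonnegative eigenvalue for every $A'\in\bar{\mathcal A}$. The matrix $A_QB_0$ is orthogonal with positive determinant, so it is a planar rotation. It is similar to $B_0A_Q$, so it has a nonnegative eigenvalue and must be $I$. Thus $B_0=A_Q^{-1}$, which proves (6). The case $Q^T\beta=0$ follows by continuity in $Q$.

For (7), use (F2) to find $A'=QDQ^T\in\bar{\mathcal A}$ with $DD^T=A_QA_Q^T$. Then $A_Q^{-1}D$ is a rotation, and it equals $I$ by (6).

*Step 3: turning a plane over.* Suppose that some $A\in\mathcal A$ is not symmetric. Choose a plane on which its antisymmetric part is a nonzero form. In an orthonormal basis $Q=(u,v)$ of this plane which diagonalizes the symmetric part,

$$D:=A_Q=\begin{bmatrix}h_1&-\kappa\\\kappa&h_2\end{bmatrix},\qquad h_1,h_2\ge0,\quad\kappa\ne0.$$

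This matrix is invertible. Since $d\ge3$, there is a unit vector $v'$ orthogonal to $u$ and $v$. For $m\ge3$ put

$$Q_j=\big(u,\ \cos(j\pi/m)\,v+\sin(j\pi/m)\,v'\big),\qquad \Lambda=Q_{j+1}^TQ_j=\operatorname{diag}(1,\cos(\pi/m)).$$

Repeated use of (7) gives $Q_j\Lambda^jD\Lambda^jQ_j^T\in\bar{\mathcal A}$ for $0\le j\le m$. Now $Q_m=(u,-v)$, and $\Lambda^m\to I$ as $m\to\infty$. Hence $QD^TQ^T\in\bar{\mathcal A}$. But for every $\lambda\ge0$,

$$\det(D^T-\lambda D)=(1-\lambda)^2h_1h_2+(1+\lambda)^2\kappa^2>0,$$

which contradicts (6).

So every member of $\mathcal A$ is symmetric, accretive and invertible, that is, $\mathcal A\subseteq\mathrm{PD}_d$. Universality and uniqueness of positive definite square roots give equality. ∎

It remains to assemble the blocks. A proper nonzero reducing subspace $K$ puts the family, in suitable bases, in the form

$$A=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix},\qquad\beta=\begin{bmatrix}\beta_1\\\beta_2\end{bmatrix}, \tag{8}$$

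where $K$ is spanned by the last coordinates. Let $\mathcal A_{11}$ and $\mathcal A_{22}$ be the two cones of diagonal blocks. Both are universal: for block-diagonal $\Sigma$ and $\Sigma'$, the equation $A\Sigma A^T=\Sigma'$ forces $A_{21}=0$ and then holds blockwise. A reducing subspace of $\mathcal A_{22}$ is reducing for $\mathcal A$, and so is the preimage of a reducing subspace of $\mathcal A_{11}$.

**Proposition A.2.** *Let $\mathcal A$ be a universal cone of the form (8), with zero twist and $\beta_2\ne0$. Then $\mathcal A_{11}$ is positive.*

*Proof.* Fix any member of $\mathcal A_{11}$ and change the feature basis so that it becomes $I$. It suffices to show that every member of $\mathcal A_{11}$ then has positive spectrum.

Given $\gamma\ne0$, choose $Y$ with $\beta_1+Y^T\beta_2=\gamma$, and put $U=\begin{bmatrix}I\\Y\end{bmatrix}$. Thus $U^T\beta=\gamma$. By (F2) there is $B\in\mathcal B$ with $BB^T=UU^T$. This matrix is block lower triangular, and its range is that of $U$, which meets $K$ only in $0$. So its second block column vanishes, and $B=U\,[\,O_\gamma\ \ 0\,]$ with $O_\gamma$ orthogonal.

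We have $BAU=UO_\gamma A_{11}$ for $A\in\mathcal A$. By (F1), (V1) and (V2),

$$\operatorname{spec}_\gamma(O_\gamma X)\subset[0,\infty)\qquad\text{for all }X\text{ in the closure of }\mathcal A_{11}. \tag{9}$$

Taking $X=I$ gives $O_\gamma^T\gamma=\gamma$ by (V3). For any $\gamma'\neq0$, the matrix $O_{\gamma'}$ is a limit of inverses of members of $\mathcal A_{11}$. So we may also take $X=O_{\gamma'}^T$, and (V3) gives

$$\gamma=O_{\gamma'}O_\gamma^T\gamma=O_{\gamma'}\gamma.$$

This holds for all $\gamma$, so every $O_{\gamma'}$ is the identity. Each eigenvalue of $X$ is visible to some real $\gamma$, so (9) finishes the proof. ∎

We now prove the theorem. Sums of reducing subspaces are reducing, so there is a largest reducing subspace $K_0\subseteq\beta^\perp$. It gives the nuisance block of (4). The family of leading blocks is a universal cone, has zero twist by (V4), and has no nonzero reducing subspace annihilated by its regression vector. We may therefore assume $K_0=0$.

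If $\mathcal A$ is irreducible, apply Proposition A.1. Otherwise take a minimal nonzero reducing subspace and write the family as in (8). Then $\beta_2\ne0$. The cone $\mathcal A_{22}$ is irreducible and universal, and it has zero twist for $\beta_2$ by (V1). Proposition A.1 describes it.

By Proposition A.2, $\mathcal A_{11}$ is positive. A maximal chain of its reducing subspaces makes it block triangular. The resulting cones of diagonal blocks are irreducible, universal and positive, so Proposition A.1 applies to each. A block-diagonal change of the feature basis now gives (4), with the last block of $\gamma$ equal to $\beta_2$.

Finally, all matrices $L$ of the form in (4) make up a positive family, on which $L\mapsto LL^T$ is injective. By universality, those which occur already map onto $\mathrm{PD}_k$. So all of them occur. ∎

### A.4 Proof of Corollary 4.6

Work in the bases of (4), and let a subscript $[k]$ denote the first $k$ coordinates.

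**Item 1.** Let $\Lambda=L(\operatorname{Cov}\epsilon_{[k]})$, with diagonal blocks $\Lambda_i$. Put $D=\operatorname{diag}(\Lambda_1,\dots,\Lambda_s)$ and $W=[\,D\ \ 0\,]$. For a shift with leading block $L$, the matrix $DL\Lambda$ is block lower triangular with positive definite diagonal blocks $\Lambda_iL_i\Lambda_i$. It therefore equals $L(W\Sigma_eW^T)$. The PRW predictor with head $\Lambda^T\gamma$ outputs

$$\gamma^T\Lambda(DL\Lambda)^{-1}DL\,\epsilon_{[k]}=\beta^T\epsilon.$$

**Item 2.** The upper bound is Theorem 4.2 applied to $x_{[k]}$.

For the lower bound, change the feature basis so that $I\in\mathcal A_i$ for each $i$. A block lower triangular change of the latent basis with identity diagonal blocks, followed by a rescaling, makes $\gamma$ a unit vector supported on the last block. It leaves each $\mathcal A_i$ unchanged. Take $\Sigma=I$ and Gaussian $z$.

Let $V$ consist of the vectors $v\in\mathbb R^k$ orthogonal to $\gamma$, with last block zero if $d_s=2$. Then $\dim V\ge k-2$. For $v\in V$ of small norm $\tau$, let $v'$ be its projection on the last block and put

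$$L_v=(I+\gamma v^T+v'\gamma^T)^{-1}.$$

This has the form in (4). By universality, some $A\in\mathcal A$ has $AA^T=\operatorname{diag}(L_vL_v^T,I)$. By injectivity its leading block is $L_v$, so the Bayes predictor is $(\gamma+v)^Tx_{[k]}$.

Let $p_v$ be the feature density. Since $L_v^{-1}-I$ has rank at most two and norm at most $2\tau$, we have $\mathrm{KL}(p_v\|p_0)\le C\tau^2$. For two such vectors $v,w$, Pinsker's inequality shows that $\min(p_0,p_v,p_w)$ has mass at least $1-C\tau$. Cauchy–Schwarz under $p_0$ then gives, for small $\tau$,

$$\int\big((v-w)^Tx_{[k]}\big)^2\min(p_v,p_w)\,dx\ge\tfrac12\|v-w\|^2.$$

Choose $e^{ck}$ vectors of norm $\tau$ in $V$ at mutual distance at least $\tau/2$. A predictor with risk below $\tau^2/32$ identifies which of them generated the data. For $\tau^2=c'k/n$ with a small constant $c'$, and $k\ge C$, Fano's inequality bounds the probability of correct identification by $1/2$. ∎

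### A.5 Proof of Theorem 4.8

Write $w_\vartheta(S)=W^TL(WSW^T)^{-T}\gamma$ for the weight vector of the PRW predictor with parameters $\vartheta$. There are fewer than $2^d$ block patterns. For each, the parameters form a semialgebraic set of dimension at most $p=d^2+d$. The map $(\vartheta,S)\mapsto w_\vartheta(S)$ is semialgebraic, and it is real analytic in $S\in\mathrm{PD}_d$. By Corollary 4.6, some $\vartheta^*$ satisfies $w_{\vartheta^*}(A\Sigma A^T)=A^{-T}\beta$ for all $A\in\mathcal A$.

**Item 1.** We count dimensions in the manner of Sontag (2002). Let $N=d(d+1)/2$. If $w_\vartheta\not\equiv w_{\vartheta^*}$, then by analyticity on the connected set $\mathrm{PD}_d$, the two agree on a semialgebraic set of dimension at most $N-1$. Hence the semialgebraic set

$$\{(\vartheta,S_1,\dots,S_E): w_\vartheta\not\equiv w_{\vartheta^*},\ w_\vartheta(S_e)=w_{\vartheta^*}(S_e)\text{ for all }e\}$$

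has dimension at most $p+E(N-1)<EN$. Its projection to $\mathrm{PD}_d^E$ is Lebesgue null. So almost surely every consistent predictor has $w_\vartheta\equiv w_{\vartheta^*}$.

**Item 2.** For a fixed block pattern, $w_\vartheta(S)=w$ holds exactly when there are a block lower triangular $L$, square matrices $R_i$ and a vector $q$ with

$$L_{ii}=R_iR_i^T,\qquad LL^T=WSW^T,\qquad L^Tq=\gamma,\qquad W^Tq=w.$$

This is an existential formula over the reals with $O(d^2)$ variables and $O(d^2)$ equations of degree at most three. A concept class defined by an existential formula with polynomially many variables and polynomially many bounded-degree conditions has polynomial VC dimension (Goldberg and Jerrum, 1995). By Sauer's lemma, the union over fewer than $2^d$ patterns still has VC dimension $O(d^C)$.

In a class of VC dimension $v$, with probability at least $1-\delta$, every set containing all $E$ sample points has probability at least $1-O((v\log E+\log(1/\delta))/E)$ (Blumer et al., 1989). Apply this to the graphs of the maps $w_\vartheta$ and the sample points $(\Sigma_e,w_e)$. ∎

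## B Technical Lemmas

The first lemma rests on the known logarithmic perturbation bound for Cholesky factors (Edelman and Mascarenhas, 1995; compare Kahan, 1973). We include its proof.

**Lemma B.1.** *Let $N\in\mathbb R^{r\times r}$ satisfy $\|NN^T-I\|\le\alpha\le1/2$, and let $\gamma\neq0$. Suppose that $|\arg\lambda|\le\theta\le\pi$ on $\operatorname{spec}_\gamma(N)$. Then*

$$\|N^T\gamma-\gamma\|\le\big(2\sin(\theta/2)+4\alpha\log_2(2r)\big)\|\gamma\|.$$

*Proof.* Restrict $N^T$ to the complex span of $\gamma,N^T\gamma,(N^T)^2\gamma,\dots$. In an orthonormal Schur basis the restriction is $\Phi T$, where $\Phi$ is diagonal and unitary and $T$ is upper triangular with positive diagonal. The entries of $\Phi$ are the phases of the visible eigenvalues, so $\|\Phi-I\|\le2\sin(\theta/2)$. Also $T^*T=I+\Delta$ with $\|\Delta\|\le\alpha$.

Let $T_t$ be the upper Cholesky factor of $I+t\Delta$. Then $X=\dot T_tT_t^{-1}$ is upper triangular with real diagonal, and $X+X^*=T_t^{-*}\Delta T_t^{-1}$ has norm at most $2\alpha$.

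Recursive bisection splits the strict upper triangle of a matrix into at most $\lceil\log_2r\rceil$ layers. Each layer consists of submatrices in disjoint rows and columns, so its norm is at most that of the matrix. Hence $\|X\|\le2\alpha(\lceil\log_2r\rceil+\frac12)$. Since $\|T_t\|\le\sqrt{3/2}$, integrating gives $\|T-I\|\le4\alpha\log_2(2r)$. Finally, $\|\Phi T-I\|\le\|\Phi-I\|+\|T-I\|$. ∎

**Lemma B.2.** *Let $d\ge3$, and let $f,g$ be arbitrary maps from $\mathbb R^d\setminus\{0\}$ to the unit sphere with*

$$(g(w)^Tu)\,(w^Tf(u))\ge0\qquad\text{for all }u,w\ne0. \tag{10}$$

*Suppose that a nonempty irreducible family $\mathcal A$ of invertible matrices satisfies $f(u)^TAu\ge0$ for all $A\in\mathcal A$ and $u\ne0$. Then $f(u)=Pu/\|Pu\|$ for some invertible $P$.*

*Proof.* Call a subset of a vector space *generic* if it is the complement of countably many linear hyperplanes. Finite intersections of translates of generic sets are dense. A line which meets a generic set lies in it apart from countably many points. We also use the following separation fact.

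**(S)** If $z\ne z'$ are unit vectors in a subspace $Z$, then $w^Tz>0>w^Tz'$ for all $w\in Z$ near $z-z'$.

*Step 1: the generic images span.* Let $\mathcal W_0$ be a countable dense subset of $\mathbb R^d\setminus\{0\}$, and put

$$G=\{u: g(w)^Tu\ne0\text{ for all }w\in\mathcal W_0\}.$$

The map $f$ is continuous at each $u\in G$. Indeed, suppose $u_j\to u$ and $f(u_j)\to z$. For $w\in\mathcal W_0$, both $w^Tz$ and $w^Tf(u)$ weakly have the sign of $g(w)^Tu$. So $z=f(u)$ by (S).

Let $Z=\operatorname{span}f(G)$, let $\mathcal U_0\subset G$ be countable and dense, and put

$$G'=\{w\in Z: w^Tf(u)\ne0\text{ for all }u\in\mathcal U_0\}.$$

This set is generic in $Z$. We claim:

**(D)** $g$ maps linearly dependent tuples in $G'$ to linearly dependent tuples.

Suppose that $\sum a_iw_i=0$ nontrivially while the $g(w_i)$ are independent. Then some $u\in\mathcal U_0$ has $a_i\,g(w_i)^Tu>0$ whenever $a_i\ne0$. By (10) and the definition of $G'$, also $a_iw_i^Tf(u)>0$ for those $i$. Summing gives $0>0$, which proves (D).

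It follows that $K=g(G')^\perp$ has dimension at least $d-\dim Z$. Let $\mathcal W_1\subset G'$ be countable and dense in $Z$. Take $u\in G$ with $g(w)^Tu\ne0$ for all $w\in\mathcal W_1$, and take $v\in K$. For all but countably many $t$ we have $u+tv\in G$. For these $t$, both $f(u+tv)$ and $f(u)$ lie in $Z$, and $g(w)^T(u+tv)=g(w)^Tu\ne0$ on $\mathcal W_1$. So $f(u+tv)=f(u)$ by (10) and (S).

Thus $f(u)^TA(u+tv)\ge0$ for arbitrarily large $t$ of both signs, and $f(u)^TAv=0$ for all $A\in\mathcal A$. The admissible $u$ are dense, so by continuity on $G$ their images span $Z$. Therefore $AK\subseteq Z^\perp$, and comparing dimensions gives $AK=Z^\perp$. So $K$ is a proper reducing subspace. Irreducibility yields $K=0$ and $Z=\mathbb R^d$.

The roles of $(f,G)$ and $(g,G')$ are now symmetric. Each map is continuous at the points of its generic set, satisfies (D) there, and maps that set to a spanning set.

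*Step 2: the image of every nonempty open set spans.* We argue for $g$, beginning with a claim.

**(L)** If $\Omega$ is open and connected and $g(\Omega\cap G')$ lies in a proper subspace $V$, then $g(\Omega\cap G')$ lies in a line.

Choose $y_0\in G'$ with $g(y_0)\notin V$, and by continuity a ball $Y\ni y_0$ on which $g$ avoids $V$. Fix $c_0\in\Omega$ and $t>0$ with $c_0+ty_0\in\Omega$. For $a,a'\in\Omega\cap G'$ close to $c_0$, the open set $\Omega\cap(a+tY)\cap(a'+tY)$ is nonempty. Choose $c$ in it with $c$, $c-a$ and $c-a'$ all in $G'$.

By (D), the vectors $g(a)$, $g(c)$, $g((c-a)/t)$ are dependent. The first two lie in $V$ and the third does not, so $g(a)\parallel g(c)$. Likewise $g(a')\parallel g(c)$. So near each point of $\Omega$, the line spanned by $g$ is constant on $G'$. Density of $G'$ and connectedness of $\Omega$ prove (L).

Now suppose that $g(O\cap G')$ fails to span for some open ball $O$. By (D) applied to pairs, we may replace $O$ by the open convex cone which it generates. By (L), $g\parallel p$ on $O\cap G'$ for a fixed $p$. Choose $x\in G'$ with $g(x)\nparallel p$, and put $\Omega=O+[0,\infty)x$. This set is open and convex, contains $O$, and has $x$ in its closure.

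Each $c\in\Omega\cap G'$ can be written as $a+tx$ with $a\in O\cap G'$, after perturbing $t$ if necessary. By (D), $g(c)\in\operatorname{span}(p,g(x))$. This subspace is proper because $d\ge3$. So (L) gives $g\parallel p$ on all of $\Omega\cap G'$. Continuity at $x$ then gives $g(x)\parallel p$, a contradiction.

*Step 3: projective geometry.* Suppose that $u_j\to u\ne0$ and $f(u_j)\to z\ne f(u)$. By (S), there is a nonempty open set of $w$ with $w^Tz>0>w^Tf(u)$. On it, (10) forces $g(w)^Tu=0$, contrary to Step 2. Hence $f$ is continuous everywhere, and by symmetry so is $g$.

If $w^Tf(u)\ne0$, then by continuity and (10), the nonzero linear form $g(w)^T$ has a constant weak sign near $u$. So $g(w)^Tu\ne0$. The converse is symmetric, and therefore

$$\operatorname{sign}(w^Tf(u))=\operatorname{sign}(g(w)^Tu)\qquad\text{for all }u,w\ne0. \tag{11}$$

By (11) and (S), $f(tu)=\operatorname{sign}(t)f(u)$ for $t\neq0$, and likewise for $g$. Odd continuous self-maps of the sphere are onto, by the Borsuk–Ulam theorem. Since $g$ is onto, (11) and (S) show that $f$ is injective on the sphere.

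Thus $f$ induces a bijection of projective space. It maps the hyperplane $g(w)^\perp$ onto $w^\perp$, so it maps every hyperplane onto a hyperplane and hence every line onto a line. By the fundamental theorem of projective geometry (Artin, 1957), such a bijection of a real projective space of dimension at least two is induced by an invertible matrix $P$. So $f(u)=\pm Pu/\|Pu\|$. The sign is constant because $f$ is continuous and the sphere is connected, and we absorb it into $P$. ∎
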